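# Nonlinear Decoding of Linear Latent Spaces for Log-Concave Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** An autoencoder with a linear encoder and an unrestricted decoder is a natural nonlinear extension of principal component analysis (PCA). We ask how many principal components the nonlinear decoder is worth. For log-concave data in any dimension, we prove that PCA with $5r$ components reconstructs at least as well as every such autoencoder with $r$ latent coordinates. No factor is lost in the error, and $5$ cannot be replaced by a number below $3/2$. For every covariance matrix, this determines the largest possible gain from nonlinear decoding within a factor of eight. The result follows from a determinant inequality: conditioning an isotropic log-concave vector on any $r$ coordinates lowers the expected log-determinant of the remaining covariance by at most $4r$. We also obtain bounds of optimal order for piecewise affine encoders and for mixtures, and a rank bound for multiple response index models with arbitrary links.

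## 1 Introduction

A method of dimension reduction consists of an encoder, which produces a short code, and a decoder, which rebuilds the data from it. If both are linear and the loss is quadratic, PCA is optimal (Baldi and Hornik, 1989). An attractive intermediate design keeps the encoder linear, so that the code is interpretable, and leaves the decoder unrestricted.

Tian, Wu and Feng (2025) arrive at this design by using the features as the responses of an index model, $x=\mathcal F(B^\top x)+\epsilon$. They relate their estimator to PCA for Gaussian data and report improvements over PCA on real data. This raises a question about the model itself. *How many principal components are needed to match the best rank-$r$ model of this form?*

The two extreme cases are well understood. For elliptical distributions, conditional means are linear and $r$ components suffice. For data on a curved manifold, no bound in terms of $r$ is possible, because an injective projection can be decoded exactly. Pottier, Lesueur and Thorin (2026) study linear encoders in this second regime, and Conde Mendes et al. (2026) give a solvable model in which nonlinear autoencoders find structure that PCA misses. We consider log-concave distributions, which may be skewed and dependent and may have nonlinear conditional means.

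The same conditional means appear in sufficient dimension reduction. Inverse regression methods assume that $\mathbb E(x\mid B^\top x)$ is linear (Li, 1991), and second-order methods also assume that $\operatorname{Cov}(x\mid B^\top x)$ is constant. Hall and Li (1993), Leeb (2013) and Steinberger and Leeb (2018) justify such assumptions approximately for *most* $B$ in high dimensions. An optimized encoder may be one of the exceptions, so our question needs a bound for *every* $B$.

Our tools come from recent work on log-concave measures. Klartag and Lehec (2025) proved the slicing theorem using the stochastic localization of Eldan (2013). Chen and Klartag (2026) obtained sharp thin-shell and third-moment bounds from moment maps, and Letwin (2026) extended their argument to all quadratic forms; see also Klartag and Lehec (2026). A direct entropy comparison through the slicing theorem loses a constant for each of the $p$ coordinates of $x$, and hence a constant factor in the reconstruction error. When $r\ll p$, such a bound still allows a short code to explain a fixed fraction of the variance of an isotropic vector.

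We show that this fraction is at most $5r/p$. To our knowledge, no bound of this order was previously available. The proof sharpens the third-moment estimate so that it improves with the curvature of the potential. It then reveals the code gradually through Gaussian noise. Along this process, the sharpened estimate is the drift of a quantity bounded by a multiple of $r$, and $p$ drops out.

**Notations:** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\preceq$ for the positive semidefinite order. A random vector is isotropic if it has mean zero and identity covariance. The covariance $\Sigma$ of $x\in\mathbb R^p$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_p$, and $\lambda_i=0$ for $i>p$.

## 2 Reconstruction Model and PCA

### 2.1 Linear Encoders with Nonlinear Decoders

For $B\in\mathbb R^{p\times r}$ of rank $r<p$, define
$$
\mathcal R(B)=\inf_{\mathcal F}\mathbb E|x-\mathcal F(B^\top x)|^2,\qquad \mathcal P_\ell=\sum_{i>\ell}\lambda_i .
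$$
The infimum is over all measurable $\mathcal F:\mathbb R^r\to\mathbb R^p$ and is attained by the conditional mean. The quantity $\mathcal P_\ell$ is the error of PCA with $\ell$ components. It is also the smallest mean squared distance from $x$ to an affine subspace of dimension at most $\ell$.

We judge latent spaces by $\mathcal R(B)$, so our bounds apply however $B$ is obtained. The exact Stein matrix cannot serve as the criterion here. For a regular density $f$ with score $s=-\nabla\log f$, integration by parts gives $\mathbb E\{s(x)x^\top\}=I_p$, which singles out no subspace.

### 2.2 Relationship to Conditional Moments

Let $z=\Sigma^{-1/2}(x-\mathbb Ex)$, and let $P$ be the orthogonal projection onto the column space of $\Sigma^{1/2}B$. Write $u\in\mathbb R^r$ and $v\in\mathbb R^k$, with $k=p-r$, for the coordinates of $Pz$ and $(I-P)z$ in orthonormal bases. Observing $B^\top x$ is equivalent to observing $u$. Put
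$$
\mu(u)=\mathbb E(v\mid u),\quad C(u)=\operatorname{Cov}(v\mid u),\quad \Gamma=\mathbb EC(u),\quad \Pi=\operatorname{Cov}\{\mathbb E(z\mid u)\}.
$$
In the coordinates $(u,v)$ we have $\Pi=I_r\oplus(I_k-\Gamma)$, with $0\preceq\Gamma\preceq I_k$. Moreover,
$$
\mathcal R(B)=\operatorname{tr}\{\Sigma(I-\Pi)\}.\tag{1}
$$
Thus the benefit of a nonlinear decoder is governed by how far $\Gamma$ falls below $I_k$.

## 3 Theoretical Analysis

All proofs for this section are in the Supplement.

**Assumption 1.** The vector $x$ has a density $e^{-V}$, where $V:\mathbb R^p\to\mathbb R\cup\{+\infty\}$ is convex.

This covers Gaussian and skewed hyperbolic distributions, uniform distributions on convex bodies, and invertible linear images of independent exponential or logistic variables. It requires no symmetry, smoothness or knowledge of the score.

### 3.1 Guarantees for Conditional Moments

The first ingredient is a third-moment bound that improves with curvature.

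**Lemma 1.** *Let $z\in\mathbb R^d$ have density proportional to $\exp\{-W(z)-z^\top Qz/2\}$, where $W:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is convex and $Q\succeq0$. Put $\bar z=z-\mathbb Ez$, $A=\operatorname{Cov}(z)$ and $K_\theta=\mathbb E\{(\theta^\top\bar z)\bar z\bar z^\top\}$. Then for every $\theta\in\mathbb R^d$,*
$$
\|A^{-1/2}K_\theta A^{-1/2}\|_F^2\le 8\,\theta^\top(A-AQA)\theta .
$$

The case $Q=0$ is due to Letwin (2026). Our proof follows his argument and that of Chen and Klartag (2026), while retaining a curvature term. Klartag (2023) uses a curvature term in a related way to improve the Lichnerowicz inequality. Here the term $AQA$ is what allows us to pass to exact conditioning.

**Theorem 1.** *Let $(u,v)\in\mathbb R^r\times\mathbb R^k$ be isotropic and log-concave. Then, for every $k$,*
$$
\mathbb E\log\det C(u)\ge-4r.\tag{2}
$$
*Equivalently,*
$$
\mathbb E|\mu(u)|^2+\mathbb E\{\operatorname{tr}C(u)-k-\log\det C(u)\}\le4r.\tag{3}
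$$

Since $(\sqrt c-1)^2\le c-1-\log c$ for $c>0$, it follows that
$$
\mathbb E|\mu(u)|^2+\mathbb E\|C(u)^{1/2}-I_k\|_F^2\le4r .
$$
So for every $B$, the violations of the linearity and constant variance conditions total at most $4r$ over all $p-r$ remaining directions. Example 2 below shows that the best constant in (2) is at least $2$.

**Remark 1.** For a general covariance, whitening $u$ and the linear residual of $v$ turns (2) into
$$
\mathbb E\log\det\operatorname{Cov}(v\mid u)\ge\log\det\operatorname{Cov}(u,v)-\log\det\operatorname{Cov}(u)-4r.
$$
Apply this with $r=1$ to the successive conditional laws of an isotropic log-concave $z\in\mathbb R^p$. Summing gives $\sum_j\mathbb E\log\operatorname{Var}(z_j\mid z_1,\dots,z_{j-1})\ge-4p$. A log-concave density on the line is at most the reciprocal of its standard deviation, so $z$ has entropy at least $-2p$. The case $r=1$ therefore already implies the slicing theorem in its entropy form.

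### 3.2 Guarantees for Reconstruction

**Theorem 2.** *Under Assumption 1, every $B\in\mathbb R^{p\times r}$ of rank $r$ satisfies*
$$
\mathcal R(B)\ge\mathcal P_{5r}.\tag{4}
$$
*More precisely, $\mathcal R(B)\ge\sum_{j=1}^{p-r}\gamma_j\lambda_{r+j}$ for some $\gamma_j\in(0,1]$ with $\prod_j\gamma_j\ge e^{-4r}$. For every positive definite $\Sigma$,*
$$
\frac12\sum_{i=r+1}^{2r}\lambda_i\;\le\;\sup\Big\{\mathcal P_r-\inf_B\mathcal R(B)\Big\}\;\le\;4\sum_{i=r+1}^{2r}\lambda_i,\tag{5}
$$
*where the supremum is over log-concave laws with covariance $\Sigma$.*

In particular,
$$
1-\frac{4r\lambda_{r+1}}{\mathcal P_r}\le\frac{\inf_B\mathcal R(B)}{\mathcal P_r}\le1 .
$$
Hence PCA is asymptotically optimal at the *same* latent dimension whenever the effective rank $\mathcal P_r/\lambda_{r+1}$ of its residual is much larger than $r$. Inequality (4) also covers any deep autoencoder that reads its input only through a first layer of $r$ affine functionals.

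A large spectral gap further forces a good latent space to be close to the principal one.

**Corollary 1.** *Suppose Assumption 1 holds and $\mathcal R(B)\le\mathcal P_r$. Let $\alpha_1\ge\dots\ge\alpha_r$ be the principal angles between the column space of $\Sigma^{1/2}B$ and a leading $r$-dimensional eigenspace of $\Sigma$. Then*
$$
\sin^2\alpha_j\le\frac{5r}{j}\,e^{4r/j}\,\frac{\lambda_{r+1}}{\lambda_r},\qquad 1\le j\le r.
$$

The numbers $\cos\alpha_j$ are the canonical correlations between the code and the leading principal components. The bound involves neither $p$ nor the total residual variance.

### 3.3 Guarantees for Nonlinear Encoders, Mixtures and Labels

**Theorem 3.**

*(a) Suppose Assumption 1 holds. Let $\mathcal E:\mathbb R^p\to\mathbb R^r$ be affine on each of $N$ convex cells that partition $\mathbb R^p$ up to null sets. There is an absolute constant $c_0$ such that every decoder satisfies*
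$$
\mathbb E|x-\mathcal F(\mathcal E(x))|^2\ge\mathcal P_\ell\qquad\text{for all integers }\ell\ge c_0(r+\log^2N).
$$

*(b) Suppose instead that $x$ is a mixture of $N$ log-concave laws, possibly supported on affine subspaces. Then every $B\in\mathbb R^{p\times r}$ satisfies $\mathcal R(B)\ge\mathcal P_{N(5r+1)-1}$.*

Part (a) includes ReLU encoders, trees with linear splits and affine leaves, and nearest-centre quantizers. The orders $r+\log^2N$ and $Nr$ are both optimal, as Section 4 shows.

For labeled data, only the features need to be log-concave.

**Corollary 2.** *Suppose Assumption 1 holds and $y=\mathcal F(B^\top x)+\epsilon\in\mathbb R^q$ is square integrable, with $\mathbb E(\epsilon\mid x)=0$. The canonical correlations $\rho_1\ge\rho_2\ge\cdots$ between $x$ and $y$ satisfy*
$$
\prod_{j>r}(1-\rho_j^2)\ge e^{-4r},\qquad\sum_j\rho_j^2\le5r .
$$

Under a Gaussian design, $\rho_j=0$ for $j>r$. Under other designs, nonlinear links can create additional correlations. Corollary 2 bounds their total size uniformly in $p$, $q$ and the links. It thus gives a lower bound on the latent dimension from second moments alone.

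## 4 Examples

The following exact calculations show how far the bounds could be improved. Below, $\xi_i$ and $\xi_i'$ are independent exponential variables of mean one.

### 4.1 Linear Encoders

**Example 1 (a gain for every covariance).** For $j\le\min(r,p-r)$, set
$$
z_j=\frac{\xi_j-\xi_j'}{\sqrt2},\qquad z_{r+j}=\frac{\xi_j+\xi_j'-2}{\sqrt2}.
$$
Let the other coordinates be independent standard Gaussians. Then $z$ is isotropic and log-concave. In an eigenbasis of $\Sigma$, put $x_i=\sqrt{\lambda_i}z_i$ and encode the first $r$ coordinates.

We have $z_{r+j}=|z_j|+\sqrt2\{\min(\xi_j,\xi_j')-1\}$. The minimum has variance $1/4$ and is independent of $z_j$. Therefore
$$
\mathcal R(B)=\mathcal P_r-\frac12\sum_{i=r+1}^{2r}\lambda_i .
$$
For $\Sigma=I_p$ and $p\ge2r$ this equals $p-3r/2$, so PCA needs at least $3r/2$ components.

**Example 2 (the constant in Theorem 1).** Let $z=(\xi_i-1)_{i\le n}$, $S=\sum_i\xi_i$ and $u=(S-n)/\sqrt n$. Given $S$, the vector $\xi/S$ is uniform on the simplex. Hence $C(u)=S^2I_{n-1}/\{n(n+1)\}$. Since $\mathbb E\log S=\log n-1/(2n)+O(n^{-2})$,
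$$
\mathbb E\log\det C(u)\longrightarrow-2\qquad(n\to\infty).
$$
Taking $r$ independent copies gives the limit $-2r$.

In this example, $u$ given $v$ is a shifted exponential with standard deviation $n^{-1/2}$. The mutual information between $u$ and $v$ therefore diverges. Theorem 1 has no dimension-free analogue for mutual information.

### 4.2 Piecewise Affine Encoders and Mixtures

**Example 3.** Let $p=N$ and $x_i=\xi_i-1$. Encode the index $J$ of the largest coordinate, which is constant on $N$ convex cells. Put $h=\mathbb Ex_J=\sum_{i=2}^N1/i$. The decoder $J\mapsto he_J$ has error $N-h^2$, while $\mathcal P_\ell=N-\ell$. PCA thus needs at least $h^2\sim\log^2N$ components. Together with Example 1, this shows that Theorem 3(a) has the optimal order.

**Example 4.** Index the coordinates of $\mathbb R^{Nr}$ by pairs $(j,i)$. Draw $J$ uniformly from $\{1,\dots,N\}$, and let $x=e_{J,1}+\sum_{i=2}^rg_ie_{J,i}$ with independent standard Gaussians $g_i$. The $r$ functionals $\sum_jjx_{j,1}$ and $\sum_jx_{j,i}$, $2\le i\le r$, determine $x$ exactly. The covariance has rank $Nr-1$, so PCA needs $Nr-1$ components to match them.

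## 5 Discussion and Future Work

For log-concave data, a nonlinear decoder is worth at most four additional principal components per latent coordinate. A larger advantage at the population level certifies a departure from log-concavity, and Theorem 3(b) converts its size into a lower bound on the number of mixture components.

We have not determined the best constants. The optimal factor in (4) lies in $[3/2,5]$, and the optimal constant in (2) lies in $[2,4]$. We do not claim that the dependence on $r$ in Corollary 1 is optimal. Our results also concern population risks. Turning Theorem 3(b) and Corollary 2 into calibrated tests would require a separate finite-sample analysis.

---

# Supplementary Material

## I Results Used in the Proofs

Log-concavity is preserved by affine maps, by conditioning on linear functionals, and by restriction to convex sets. We also use the following published results.

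**(F1) Moment maps** (Berman and Berndtsson, 2013; the Hessian bound is from Klartag, 2014). Let $e^{-V}$ be a centered probability density on a bounded open convex set $\Omega\subset\mathbb R^d$. Suppose $V$ is convex and smooth, and that $V$ and its derivatives of all orders are bounded. Then there is a smooth convex $\varphi:\mathbb R^d\to\mathbb R$ such that $e^{-\varphi}$ is a probability density and $\nabla\varphi:\mathbb R^d\to\Omega$ is a diffeomorphism carrying it to $e^{-V}$. The Hessian of $\varphi$ is positive definite and bounded above.

**(F2) The Brascamp–Lieb inequality** (1976). Under the density $e^{-\varphi}$, every bounded smooth $g$ satisfies $\operatorname{Var}(g)\le\mathbb E\{\nabla g^\top(\nabla^2\varphi)^{-1}\nabla g\}$.

**(F3) Paouris' inequality** (Paouris, 2006; Adamczak et al., 2014). An isotropic log-concave $z\in\mathbb R^d$ satisfies $(\mathbb E|z|^b)^{1/b}\le c_1(\sqrt d+b)$ for all $b\ge1$, where $c_1$ is an absolute constant.

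**(F4) The trace inequality.** If a symmetric matrix $\Pi$ has eigenvalues $\pi_1\ge\dots\ge\pi_p$, then $\operatorname{tr}(\Sigma\Pi)\le\sum_i\lambda_i\pi_i$. In particular, if $0\preceq\Pi\preceq I$ and $\operatorname{tr}\Pi\le\ell$ for an integer $\ell$, then $\operatorname{tr}\{\Sigma(I-\Pi)\}\ge\mathcal P_\ell$.

## II Proofs of Main Results

### II.1 Proof of Lemma 1

**Reduction.** Exhaust the interior of $\{W<\infty\}$ by increasing bounded open convex sets $\Omega_n$ whose closures lie in that interior. Mollifying $W$ near $\overline\Omega_n$ gives a smooth convex $W_n$ with $|W_n-W|\le1/n$ on $\Omega_n$. By dominated convergence, the moments of the densities proportional to $e^{-W_n-z^\top Qz/2}\mathbf 1_{\Omega_n}$ converge to those of $z$.

The claim is also invariant under the substitutions $z\mapsto A^{-1/2}\bar z$, $Q\mapsto A^{1/2}QA^{1/2}$ and $\theta\mapsto A^{1/2}\theta$. We may therefore assume that $z$ is isotropic, that (F1) applies, and that $\nabla^2V\succeq Q$. We must show
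$$
\|K_\theta\|_F^2\le8\,\theta^\top(I-Q)\theta.\tag{S1}
$$

**Moment coordinates.** In the rest of this subsection, expectations are taken under $e^{-\varphi}$ and $z=\nabla\varphi$. Put $\tau=\nabla^2\varphi$ and $H=\nabla^2V(\nabla\varphi)$. Integration by parts gives $\mathbb E\tau=\mathbb E\nabla\varphi\nabla\varphi^\top=I$. The change of variables formula reads
$$
\log\det\tau=V(\nabla\varphi)-\varphi.\tag{S2}
$$
Define
$$
Lh=e^{\varphi}\operatorname{div}(e^{-\varphi}\tau^{-1}\nabla h)=\operatorname{tr}(\tau^{-1}\nabla^2h)-\nabla V(\nabla\varphi)^\top\nabla h .
$$
The second equality follows by differentiating (S2) once. For compactly supported $C^1$ functions $g$, we have $\mathbb E(gLh)=-\mathbb E(\nabla g^\top\tau^{-1}\nabla h)$. Differentiating (S2) twice gives, entry by entry,
$$
L\tau=\tau H\tau+G-\tau,\qquad G_{ij}=\operatorname{tr}(\tau^{-1}\partial_i\tau\,\tau^{-1}\partial_j\tau).\tag{S3}
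$$
Here $\theta^\top G\theta=\|\tau^{-1/2}(\partial_\theta\tau)\tau^{-1/2}\|_F^2\ge0$.

We need two auxiliary lemmas. The first justifies integrating (S3).

**Lemma S1.** *If $h$ is smooth and bounded and $Lh$ is bounded below, then $Lh$ is integrable and $\mathbb ELh=0$.*

*Proof.* Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. The functions $\chi_n=\chi(\varphi/n)$ have compact support and increase to $1$. They satisfy
$$
L\chi_n=n^{-1}\chi'(\varphi/n)L\varphi+n^{-2}\chi''(\varphi/n)\,\nabla\varphi^\top\tau^{-1}\nabla\varphi .
$$
The function $L\varphi=d-\nabla V(\nabla\varphi)^\top\nabla\varphi$ is bounded. Put $\zeta_n(s)=n^{-2}\int_s^\infty|\chi''(t/n)|\,dt$, which is uniformly $O(1/n)$. Since $\zeta_n(\varphi)$ has compact support,
$$
n^{-2}\,\mathbb E\{|\chi''(\varphi/n)|\,\nabla\varphi^\top\tau^{-1}\nabla\varphi\}=\mathbb E\{\zeta_n(\varphi)L\varphi\}=O(1/n).
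$$
Thus $\mathbb E|L\chi_n|\to0$, and $\mathbb E(\chi_nLh)=\mathbb E(hL\chi_n)\to0$. Monotone convergence, applied to $Lh$ minus its lower bound, completes the proof. ∎

The second is the matrix estimate of Chen and Klartag (2026) and Letwin (2026). We include its proof for completeness.

**Lemma S2.** *For every symmetric matrix $M$, $\mathbb E\operatorname{tr}(M\tau M\tau)\le2\|M\|_F^2$.*

*Proof.* In an orthonormal eigenbasis of $M$, the trace is $\sum_{i,j}M_{ii}M_{jj}\tau_{ij}^2$. Replacing $M$ by its absolute value cannot decrease it, so assume $M\succeq0$. Put
$$
h=\operatorname{tr}(M\tau M\tau),\qquad D=\sum_{a,b}(\tau^{-1})_{ab}\operatorname{tr}(M\,\partial_a\tau\,M\,\partial_b\tau).
$$
At a fixed point, choose a basis $f_1,\dots,f_d$ with $\tau^{-1}=\sum_if_if_i^\top$ and $M=\sum_im_if_if_i^\top$. The numbers $c_{ijl}=\nabla^3\varphi(f_i,f_j,f_l)$ are symmetric in their indices, so
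$$
0\le D=\sum_{i,j,l}m_im_jc_{ijl}^2\le\sum_{i,j,l}m_i^2c_{ijl}^2=\operatorname{tr}(M\tau MG).
$$
By (S3) and $H\succeq0$,
$$
Lh=2\operatorname{tr}(M\tau M\,L\tau)+2D\ge4D-2h .
$$
Lemma S1 gives $\mathbb ED\le\frac12\mathbb Eh$. Applying (F2) to each entry of $M^{1/2}\tau M^{1/2}$, a matrix with mean $M$, gives $\mathbb Eh-\|M\|_F^2\le\mathbb ED$. These two inequalities prove the claim. ∎

*Proof of Lemma 1.* Apply Lemma S1 to $\theta^\top\tau\theta$. By (S3), $H\succeq Q$ and Jensen's inequality,
$$
\mathbb E\,\theta^\top G\theta=|\theta|^2-\mathbb E\{(\tau\theta)^\top H(\tau\theta)\}\le\theta^\top(I-Q)\theta.\tag{S4}
$$
Since $\tau$ is bounded, this also shows that the third derivatives of $\varphi$ are square integrable. As $\nabla\varphi$ is bounded too, two integrations by parts give
$$
(K_\theta)_{ij}=\mathbb E(\partial_\theta\varphi\,\partial_i\varphi\,\partial_j\varphi)=\mathbb E\{(\tau\theta)_i\partial_j\varphi+(\tau\theta)_j\partial_i\varphi\}=2\,\mathbb E\,\partial_\theta\tau_{ij}.
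$$
For symmetric $M$, the Cauchy–Schwarz inequality, (S4) and Lemma S2 now yield
$$
\{\operatorname{tr}(K_\theta M)\}^2\le4\,\mathbb E(\theta^\top G\theta)\;\mathbb E\operatorname{tr}(M\tau M\tau)\le8\,\theta^\top(I-Q)\theta\,\|M\|_F^2 .
$$
Taking $M=K_\theta$ proves (S1). ∎

### II.2 Proof of Theorem 1

**Revealing the code.** Write $z=(u,v)$, and let $P$ project onto the first $r$ coordinates. Let $\beta_t$ be a standard Brownian motion in $\mathbb R^r$, independent of $z$. Observe
$$
\eta_t=tu+\beta_t ,
$$
and write $\mathbb E_t$ for conditional expectation given $(\eta_s)_{s\le t}$. By Bayes' formula, the conditional density of $z$ is proportional to its original density times $\exp(\eta_t^\top u-t|u|^2/2)$. It satisfies the hypothesis of Lemma 1 with $Q=tP$.

Let $A_t$ be the conditional covariance of $z$. It is positive definite and continuous in $t$. Denote its $u$-block by $U_t$ and its $v$-block by $C_t$. For $a\le r$, let $K_{a,t}$ be the conditional third-moment matrix of Lemma 1 with $\theta=e_a$, and let $K'_{a,t}$ be its $u$-block.

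The innovation process $\tilde\beta_t=\eta_t-\int_0^t\mathbb E_su\,ds$ is a Brownian motion. For polynomials $g$, the filtering equation is $d\,\mathbb E_tg=\operatorname{Cov}_t(g,u)^\top d\tilde\beta_t$ (Liptser and Shiryaev, 2001, Chapter 8). Applied to first and second moments, it gives
$$
dA_t=\sum_{a=1}^rK_{a,t}\,d\tilde\beta_{a,t}-A_tPA_t\,dt,\qquad
dU_t=\sum_{a=1}^rK'_{a,t}\,d\tilde\beta_{a,t}-U_t^2\,dt .
$$

**A local submartingale.** Write $\simeq$ for equality up to the differential of a local martingale. Since $\operatorname{tr}(PA_t)=\operatorname{tr}U_t$, Itô's formula gives
$$
\begin{aligned}
d\log\det A_t&\simeq-\Big\{\operatorname{tr}U_t+\frac12\sum_a\|A_t^{-1/2}K_{a,t}A_t^{-1/2}\|_F^2\Big\}dt,\\
d\log\det U_t&\simeq-\Big\{\operatorname{tr}U_t+\frac12\sum_a\|U_t^{-1/2}K'_{a,t}U_t^{-1/2}\|_F^2\Big\}dt,\\
d(t\operatorname{tr}U_t)&\simeq\{\operatorname{tr}U_t-t\operatorname{tr}(U_t^2)\}\,dt .
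\end{aligned}
$$
Summing Lemma 1 over $\theta=e_1,\dots,e_r$ gives
$$
\sum_a\|A_t^{-1/2}K_{a,t}A_t^{-1/2}\|_F^2\le8\{\operatorname{tr}U_t-t\operatorname{tr}(U_t^2)\}.
$$
Consequently,
$$
S_t=\log\det A_t-\log\det U_t+4t\operatorname{tr}U_t
$$
has nonnegative drift. It is a continuous local submartingale with $S_0=0$.

The right side in Lemma 1 is nonnegative for every $\theta$. Hence $U_t-tU_t^2\succeq0$, that is, $tU_t\preceq I_r$. Also $\det A_t\le\det U_t\det C_t$, by the Schur complement formula. Therefore
$$
S_t\le\log\det C_t+4r.\tag{S5}
$$

**Passing to exact conditioning.** Choose bounded stopping times $T_n\uparrow\infty$ such that $S_{T_n}$ is integrable and $\mathbb ES_{T_n}\ge0$. Put
$$
Y_n=\mathbb E_{T_n}|v|^2-\log\det C_{T_n}.
$$
These variables are nonnegative, because $\log\det C_t\le\operatorname{tr}C_t\le\mathbb E_t|v|^2$. By (S5), $\mathbb EY_n\le k+4r$.

Since $\eta_t/t\to u$ almost surely, the whole observation path generates the same $\sigma$-field as $(u,\beta)$, up to null sets. Martingale convergence and the independence of $\beta$ give
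$$
Y_n\longrightarrow\mathbb E(|v|^2\mid u)-\log\det C(u)\quad\text{almost surely}.
$$
Fatou's lemma yields $k-\mathbb E\log\det C(u)\le k+4r$, which is (2). Its equivalence with (3) follows from $\mathbb E|\mu(u)|^2+\mathbb E\operatorname{tr}C(u)=k$. ∎

### II.3 Proof of Theorem 2

Let $\gamma_1\le\dots\le\gamma_k\le1$ be the eigenvalues of $\Gamma$. By concavity of $\log\det$ and Theorem 1,
$$
\prod_j\gamma_j\ge e^{-4r},\qquad\operatorname{tr}\Pi=r+\sum_j(1-\gamma_j)\le r-\sum_j\log\gamma_j\le5r.\tag{S6}
$$
In decreasing order, the eigenvalues of $\Pi$ are $r$ ones followed by $1-\gamma_1,\dots,1-\gamma_k$. Equation (1) and (F4) give both $\mathcal R(B)\ge\sum_j\gamma_j\lambda_{r+j}$ and (4).

The upper bound in (5) follows from
$$
\mathcal P_r-\mathcal P_{5r}=\sum_{i=r+1}^{5r}\lambda_i\le4\sum_{i=r+1}^{2r}\lambda_i .
$$
The lower bound is Example 1. ∎

Inequality (4) remains true if $B$ has smaller rank, since adding columns cannot increase $\mathcal R(B)$. It also holds for a log-concave law supported on an affine subspace, by working within that subspace. It is trivial when the dimension is at most $5r$.

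### II.4 Proof of Theorem 3

**(a)** Let $J$ be the cell containing $x$. Let $\hat z$ be the conditional mean of the whitened vector $z$ given $J$ and $\mathcal E(x)$, and put $\Pi'=\operatorname{Cov}(\hat z)$. Then $0\preceq\Pi'\preceq I$, and every decoder has error at least $\operatorname{tr}\{\Sigma(I-\Pi')\}$. By (F4), it suffices to bound $\operatorname{tr}\Pi'=\mathbb E|\hat z|^2$.

Discard cells of probability zero. Given $J=j$, the vector $z$ is log-concave, with some mean $a_j$ and covariance $A_j$, and the encoder is affine. Applying (4) to this conditional law gives
$$
\mathbb E(|\hat z|^2\mid J=j)\le|a_j|^2+\sum_{i\le5r}\lambda_i(A_j)\le\mathbb E(|P_jz|^2\mid J=j).
$$
Here $P_j$ projects onto the span of $a_j$ and the leading $\min(5r,p)$ eigenvectors of $A_j$. Each $P_j$ is deterministic and has rank at most $5r+1$. With $b=\max(2,\log N)$, (F3) gives
$$
\mathbb E|\hat z|^2\le\mathbb E\max_j|P_jz|^2\le\Big(\sum_j\mathbb E|P_jz|^b\Big)^{2/b}\le e^2c_1^2\big(\sqrt{5r+1}+b\big)^2 .
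$$
This is at most $c_0(r+\log^2N)$ for an absolute constant $c_0$.

**(b)** Fix $B$ and a decoder. By (4), each mixture component has an affine subspace of dimension at most $5r$ whose mean squared distance from that component is at most the decoder's error on it. The affine hull of these $N$ subspaces has dimension at most $N(5r+1)-1$. Its mean squared distance from $x$ is at most the decoder's overall error. The optimality of PCA among affine subspaces proves the claim. ∎

### II.5 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Work in an eigenbasis of $\Sigma$ whose first $r$ vectors span the chosen eigenspace. By (1) and (S6), the assumption $\mathcal R(B)\le\mathcal P_r$ implies
$$
\lambda_r\sum_{i\le r}(1-\Pi_{ii})\le\sum_{i>r}\lambda_i\Pi_{ii}\le5r\lambda_{r+1}.\tag{S7}
$$
Choose an orthonormal basis $f_1,\dots,f_r$ of that eigenspace such that the vectors $(I-P)f_i$ are orthogonal, with lengths $\sin\alpha_i$. The matrix $I-\Pi$ vanishes on the range of $P$ and equals $\Gamma$ on its orthogonal complement. Hence
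$$
\sum_{i\le r}(1-\Pi_{ii})\ge\sum_{i\le j}f_i^\top(I-\Pi)f_i\ge(\gamma_1+\dots+\gamma_j)\sin^2\alpha_j\ge je^{-4r/j}\sin^2\alpha_j .
$$
The last step uses the arithmetic–geometric mean inequality and $\gamma_1\cdots\gamma_j\ge\det\Gamma\ge e^{-4r}$. Combining this with (S7) proves the claim. ∎

*Proof of Corollary 2.* The model gives $\operatorname{Cov}(z,y)=\operatorname{Cov}\{\mathbb E(z\mid u),y\}$. The joint covariance of $\mathbb E(z\mid u)$ and $y$ is positive semidefinite, so
$$
\operatorname{Cov}(z,y)\operatorname{Cov}(y)^\dagger\operatorname{Cov}(y,z)\preceq\Pi ,
$$
where $\dagger$ denotes the pseudo-inverse. The nonzero eigenvalues on the left are the nonzero $\rho_j^2$. Thus $\rho_{r+j}^2\le1-\gamma_j$ and $\sum_j\rho_j^2\le\operatorname{tr}\Pi$. Both assertions follow from (S6). ∎
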